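# The Sample Error of Regularized Least Squares Along the Whole Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the worst-case sample error of the regularized least-squares algorithm as a function of the regularization parameter, the number of examples and the confidence level. The upper bound holds on a single event for all positive values of the parameter, while the matching lower bound already holds for each fixed value. A data-dependent choice of the parameter therefore costs only a constant factor, with no iterated logarithm. The upper bound assumes only a bounded kernel and a square-integrable output. Its proof replaces operator-norm concentration by an inequality for a random operator acting on a stable data-dependent vector.

*Key words and phrases:* Regularized least squares, Sample error, Regularization path, Data-dependent model selection, Stability.

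## 1. Introduction

Given $\ell$ examples $D=((x_i,y_i))_{i=1}^\ell$ and a reproducing kernel Hilbert space $\mathcal H$, the regularized least-squares algorithm returns the minimizer $f_D^\lambda$ of

$$\frac1\ell\sum_{i=1}^\ell (y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2 .$$

To choose $\lambda$, one needs to know how far the risk of $f_D^\lambda$ can be from that of its infinite-sample version $f^\lambda$. Write $\mathcal R[f]$ for the square root of the excess risk. For a kernel bounded by $\kappa^2$ and outputs bounded by $\delta$, De Vito, Caponnetto and Rosasco [5, Theorem 3.1] proved that, for each fixed $\lambda>0$, with probability at least $1-\eta$,

$$|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le \frac{\delta\kappa^2}{\lambda\sqrt\ell}\Big(1+\frac{\kappa}{\sqrt\lambda}\Big)\Big(1+\sqrt{2\log\frac2\eta}\Big).\tag{1}$$

They also pointed out that a bound of this form cannot be evaluated at a parameter chosen from the data.

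Later work improved the dependence on $\lambda$ in three ways. Operator concentration gives the order $(\lambda\ell)^{-1/2}$, with a restriction on $\lambda$ or additional logarithms [4], [7], [8], [11], [18]. Leave-one-out arguments remove the logarithms for $\lambda$ at least of order $\kappa^2/\ell$, but in expectation [13], [21], [22]. Data-dependent parameters can be handled on a grid, at the price of an iterated logarithm [2].

In this paper we find the best possible right-hand side of (1) up to a universal constant. It is $\delta S_*$, where

$$S_*(\lambda,\ell,\eta)=\frac{\kappa^2}{\sqrt{\lambda(\lambda+\kappa^2)}}\sqrt{\frac{h}{\ell}},\qquad h=\min\Big\{\ell,\ \log\frac2\eta+\log_+\min\Big\{\ell,\frac{\kappa^2}{\lambda\ell}\Big\}\Big\}\tag{2}$$

and $\log_+=\max\{\log,0\}$. The bound holds **simultaneously for all $\lambda>0$**. In particular, for a universal constant $C$, with probability at least $1-\eta$,

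$$\sup_{\lambda\ge\kappa^2/\ell}\ \sqrt{\lambda\ell}\;|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le C\delta\kappa\sqrt{\log(2/\eta)} .$$

Section 2 describes the two kinds of bounds needed for model selection. Section 3 states the upper and lower bounds, compares them with earlier results and proves them. Section 4 treats parameter choice and consistency. Appendix A proves the inequality for stable vectors on which the upper bound rests.

## 2. Learning Theory and Parameter Choice

### 2.1. *Risk and Sample Error*

The examples are drawn independently from a distribution $\rho$ on $X\times\mathbb R$. As in [5], put

$$I[f]=\int (y-f(x))^2\,d\rho,\qquad \mathcal R[f]=\Big(I[f]-\inf_{g\in\mathcal H}I[g]\Big)^{1/2},$$

and let $f^\lambda$ minimize $I[f]+\lambda\|f\|_{\mathcal H}^2$. The *approximation error* $\mathcal R[f^\lambda]$ is deterministic and tends to zero with $\lambda$. The *sample error* is $|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|$.

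### 2.2. *Fixed and Data-Dependent Parameters*

**Definition 2.1.** *Fix $\kappa,\delta,\ell,\eta$, and consider all problems with $K(x,x)\le\kappa^2$ and $|y|\le\delta$, where $K$ is the kernel. A function $B(\lambda)$ is a* pointwise bound *if, for each such problem and each $\lambda$, the sample error exceeds $B(\lambda)$ with probability at most $\eta$. It is a* path bound *if, for each such problem, the probability that the sample error exceeds $B(\lambda)$ for some $\lambda>0$ is at most $\eta$.*

A pointwise bound, such as (1), suffices for a parameter fixed in advance. A path bound applies to every selection rule. We shall construct a path bound that is within a constant factor of the smallest pointwise bound.

## 3. Sharp Probabilistic Bounds for Regularized Least Squares

### 3.1. *Notations*

Let $X$ be a measurable space and $\mathcal H$ a separable reproducing kernel Hilbert space on $X$, with measurable kernel $K$ satisfying $K(x,x)\le\kappa^2$. Put $K_x=K(\cdot,x)$. We assume only that $\int y^2d\rho<\infty$, and define

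$$\delta_D^2=\max\Big\{\int y^2\,d\rho,\ \frac1\ell\sum_{i=1}^\ell y_i^2\Big\}.$$

Thus $\delta_D\le\delta$ whenever $|y|\le\delta$.

Let $\nu$ be the marginal of $\rho$ on $X$, $f_0$ the regression function, and $P$ the projection of $L^2(X,\nu)$ onto the closure of $\mathcal H$. For $f\in\mathcal H$,

$$\mathcal R[f]=\|f-Pf_0\|_\nu,\qquad \|f\|_\nu\le\|f\|_\infty\le\kappa\|f\|_{\mathcal H}.\tag{3}$$

A norm without subscript is the norm of the ambient Hilbert space, or the operator norm. For a positive operator $B$ we write $\|f\|_B^2=\langle f,Bf\rangle$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

### 3.2. *Main Results*

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Given $\ell\in\mathbb N$ and $0<\eta<1$, with probability at least $1-\eta$, simultaneously for all $\lambda>0$,*

$$\|f_D^\lambda-f^\lambda\|_\nu^2+\lambda\|f_D^\lambda-f^\lambda\|_{\mathcal H}^2\le C^2\delta_D^2\,\frac{\kappa^2h}{\lambda\ell},\tag{4}$$

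*and consequently*

$$|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le C\delta_D\,S_*(\lambda,\ell,\eta),\tag{5}$$

*where $h$ and $S_*$ are given by (2).*

**Theorem 3.2.** *There is a universal constant $c>0$ with the following property. Let $\kappa,\delta,\lambda>0$, $\ell\ge2$ and $0<\eta\le1/10$. There are a finite set $X$ of Euclidean vectors of norm at most $\kappa$ and a distribution on $X\times\{0,\delta\}$ such that, for the linear kernel,*

$$\operatorname{Prob}\big\{\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]\ge c\,\delta\,S_*(\lambda,\ell,\eta)\big\}>\eta .$$

Before the proofs we compare these statements with earlier ones. For $\kappa^2/\ell\le\lambda\le\kappa^2$, inequality (5) improves (1) by a factor of order $\kappa^2/\lambda$.

Smale and Zhou [18] obtained the order $\delta\kappa\log(4/\eta)/\sqrt{\lambda\ell}$ for a fixed $\lambda\gtrsim\kappa^2\log(4/\eta)/\sqrt\ell$. Matrix concentration, as used in [7] and [8], reaches $\lambda$ of order $\kappa^2\log(\ell/\eta)/\ell$ in the worst case. For one fixed $\lambda$ above this level and bounded outputs, we do not regard the order in (5) as new. Lin, Rudi, Rosasco and Cevher [11] cover $\lambda=\ell^{a-1}$ for $0\le a\le1$. Their capacity-independent bound carries the factor $\log\frac6\eta\,(\log\frac6\eta+\min\{a^{-1},\log\ell\})$. Mourtada and Rosasco [13] treat every fixed $\lambda$ in expectation, for a well-specified model, with a factor $(1+\kappa^2/(\lambda\ell))^2$ in the excess risk.

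For $\lambda$-strongly convex, $G$-Lipschitz losses, Nguyen-Cung and Nguyen [14], improving [10], obtain excess risk of order $G^2\log(1/\eta)/(\lambda\ell)$ by uniform stability. For the square loss and $\lambda\le\kappa^2$, one has $G\asymp\delta\kappa^2/\sqrt\lambda$ on the ball of radius $\delta/\sqrt\lambda$. The resulting sample error bound is proportional to $\lambda^{-1}$ rather than $\lambda^{-1/2}$.

Concerning uniformity in the parameter, Blanchard, Mathé and Mücke [2] work on a geometric grid. They pay a factor of order $\log(\log\ell/\eta)$ and require $\lambda\ell/\kappa^2$ to exceed its square. Page and Grünewälder [16] give simultaneous bounds for a different family, the clipped norm-constrained estimators. To our knowledge, neither a path bound of the optimal pointwise order nor matching bounds for all $(\lambda,\ell,\eta)$ were previously available.

Our results have three limitations. They concern the worst case, and capacity assumptions allow faster rates [4], [7]. For unbounded outputs the scale $\delta_D$ is random; see [12] for deterministic bounds under higher moment assumptions. Finally, the proof gives a very large $C$, so the improvement is one of order and not of numerical constants.

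### 3.3. *Proofs*

The proof of Theorem 3.1 has three steps.

- We use the classical second-sample symmetrization [20], after which the only randomness is a vector of signs.
- We bound the error in the empirical norm by a linear term, and control that term along the path by chaining.
- We pass from the empirical norm to the norm of the doubled sample. Doing this for all vectors would cost $\log\ell$. We do it only for the vectors produced by the algorithm.

The third step uses the next proposition. Let $\epsilon$ be uniform on $\{-1,1\}^\ell$, and put

$$\Delta(\epsilon,\epsilon')=\{i:\epsilon_i\ne\epsilon_i'\},\qquad J=\operatorname{diag}(1,-1),\qquad\theta=2^{-10}.$$

Call a vector-valued function $u(\epsilon)$ *stable* if $\mathbb E\|u\|^2\le1$ and there are functions $c_i\ge0$ with $\sum_i\mathbb Ec_i^2\le1$ such that

$$\|u(\epsilon')-u(\epsilon)\|\le\sum_{i\in\Delta(\epsilon,\epsilon')}c_i(\epsilon)\qquad\text{for all }\epsilon,\epsilon'.$$

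**Proposition 3.1.** *Let $k\ge1$ be an integer, $s=\theta^3/\sqrt k$, and $\mathcal K$ a Euclidean space. Let $A_1,\dots,A_\ell:\mathcal K\to\mathbb R^2$ be linear maps with $\sum_iA_i^*A_i\le1$ and Hilbert–Schmidt norms $\|A_i\|_{\rm HS}\le s$. Then $W=\sum_i\epsilon_iA_i^*JA_i$ satisfies $\|W\|\le1$, and:*

(a) *$\mathbb E\|W^ag\|^2\le(4s^2a)^a\|g\|^2$ for every fixed $g\in\mathcal K$ and integer $a\ge1$;*

(b) *$\mathbb E\|W^ku\|^2\le4\theta^{2k}$ for every stable $u:\{-1,1\}^\ell\to\mathcal K$.*

The proof is in Appendix A. In (b), $u$ and $W$ depend on the same signs, and no dimension appears.

We now fix the setting of the lemmas. Replacing $(K,\lambda)$ by $(K/\kappa^2,\lambda/\kappa^2)$, we assume $\kappa=1$. Put

$$\mu=\lambda\ell,\qquad t=\log(2/\eta),\qquad h_0(\mu)=t+\log_+\min\{\ell,1/\mu\}.$$

Fix $2\ell$ examples $(x_i^\pm,y_i^\pm)$, and let $D_\epsilon=((x_i^{\epsilon_i},y_i^{\epsilon_i}))_{i=1}^\ell$. Write $\mathbf y_i=(y_i^+,y_i^-)$, $\mathbf y=(\mathbf y_i)_i\in\mathbb R^{2\ell}$ and $\Phi_if=(f(x_i^+),f(x_i^-))$, so that $\|\Phi_i\|^2_{\rm HS}\le2$. Set

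$$\bar T=\sum_i\Phi_i^*\Phi_i,\qquad T_\epsilon=\tfrac12\sum_i\Phi_i^*(1+\epsilon_iJ)\Phi_i .$$

In the three lemmas below we work in the span $\mathcal K$ of the $K_{x_i^\pm}$, which has dimension at most $2\ell$.

Let $\bar f_\mu=(\bar T+2\mu)^{-1}\sum_i\Phi_i^*\mathbf y_i$ be the estimator computed from all $2\ell$ examples, and let $z_{\mu,i}=\mathbf y_i-\Phi_i\bar f_\mu$ be its residuals. If $\mathbf K$ is the kernel matrix of the $2\ell$ inputs, then

$$\sum_i\Phi_i^*z_{\mu,i}=2\mu\bar f_\mu,\qquad z_\mu=2\mu(\mathbf K+2\mu)^{-1}\mathbf y,\qquad \|z_\mu\|^2+2\mu\|\bar f_\mu\|^2\le\|\mathbf y\|^2.\tag{6}$$

The first identity and the normal equation for $f^\lambda_{D_\epsilon}$ give

$$v_\mu:=f^\lambda_{D_\epsilon}-\bar f_\mu=(T_\epsilon+\mu)^{-1}\xi_\mu,\qquad \xi_\mu=\tfrac12\sum_i\epsilon_i\Phi_i^*Jz_{\mu,i}.$$

All these vectors are linear in $\mathbf y$. In the three lemmas we normalize $\|\mathbf y\|=1$.

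The first lemma explains why no iterated logarithm appears. The entire residual path has polynomial covering numbers, however many scales of $\mu$ it spans.

**Lemma 3.1.** *With probability at least $1-\eta/12$, $\ \Xi:=\sup_{\mu>0}\|\xi_\mu\|\lesssim\sqrt t$.*

*Proof.* In an eigenbasis of $\mathbf K$, each coordinate of $z_\mu$ has constant sign and nondecreasing absolute value. Hence

$$\|z_{\mu'}-z_\mu\|^2\le\|z_{\mu'}\|^2-\|z_\mu\|^2\qquad(\mu<\mu').$$

For $m\ge0$, partition $\{z_\mu:\mu>0\}$ according to the value of $\lfloor4^m\|z_\mu\|^2\rfloor$. These partitions are nested. The $m$th has at most $2\cdot4^m$ cells, each of diameter at most $2^{-m}$. Choose a point in each cell and link it to the point of the parent cell, or to $0$ if $m=0$. Every $z_\mu$ is then a sum of links, one at each level $m$, of length at most $2^{1-m}$.

By Khintchine's inequality (degree one in (H) of Appendix A), $\frac12\sum_i\epsilon_i\Phi_i^*Jz_i$ has $L^p$ norm at most $\sqrt p\,\|z\|$ for every $z\in\mathbb R^{2\ell}$. Therefore, for $p\ge4$,

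$$\|\Xi\|_{L^p}\le\sum_{m\ge0}(2\cdot4^m)^{1/p}\sqrt p\;2^{1-m}\le9\sqrt p .$$

Take $p=4+\log(1/\eta)$. Markov's inequality gives $\operatorname{Prob}\{\Xi>9e\sqrt p\}\le e^{-p}\le\eta/12$. □

For $k\ge1$ define

$$L_k=2k\theta^{-6},\qquad V_k=\bar T+L_k,\qquad W_k=V_k^{-1/2}(2T_\epsilon-\bar T)V_k^{-1/2}.$$

Then $W_k$ is the operator of Proposition 3.1 for $A_i=\Phi_iV_k^{-1/2}$. To obtain stable vectors, we add a small multiple of $\bar T$ to the regularization:

$$v_\mu^{(k)}=M_k^{-1}\xi_\mu,\qquad M_k=T_\epsilon+4^{-k}\bar T+\mu .$$

Note that $v_\mu^{(k)}\to v_\mu$ as $k\to\infty$. Fix a universal integer $k_0$ such that $L_k\le2^k$ for all $k\ge k_0$.

**Lemma 3.2.** *Let $k\ge k_0$. With probability at least $1-2^{19-k}$,*

$$\|W_k^kV_k^{1/2}v_\mu^{(j)}\|\le4^{-k}\qquad\text{for }j\in\{k,k+1\}\text{ and all }\mu\in[2^{-k},2^k].\tag{7}$$

*Proof.* Fix such $j$ and $\mu$. Put $b=4^{k+1}$, $u=V_k^{1/2}v_\mu^{(j)}$ and $M=V_k^{-1/2}M_jV_k^{-1/2}$. Since $\mu\ge2^{-k}\ge L_k/b$, we have $M\ge1/b$ for every $\epsilon$. Moreover,

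$$Mu=\zeta:=\tfrac12\sum_i\epsilon_iA_i^*Jz_{\mu,i},\qquad\|\zeta\|\le\tfrac12,$$

so $\|u\|\le b/2$. Subtracting the equations at $\epsilon$ and $\epsilon'$ gives

$$M(\epsilon')\big(u(\epsilon')-u(\epsilon)\big)=\sum_{i\in\Delta(\epsilon,\epsilon')}\epsilon_i'A_i^*J\big(z_{\mu,i}-A_iu(\epsilon)\big).$$

Since $(\sum_i\|z_{\mu,i}-A_iu\|^2)^{1/2}\le1+b/2\le b$, the function $u/b^2$ is stable, with $c_i=\|z_{\mu,i}-A_iu\|/b$. Proposition 3.1(b) and Markov's inequality yield

$$\operatorname{Prob}\{\|W_k^ku\|>4^{-k}/2\}\le\theta^{2k}b^6 .$$

Denote differentiation in $\mu$ by a dot. By (6), $\|\dot z_\mu\|\le1/\mu\le b$. From $M\dot u=\dot\zeta-V_k^{-1}u$ we get $\|\dot u\|\le b^2$. It therefore suffices to apply the last probability bound on a net of $[2^{-k},2^k]$ of mesh $4^{-k}/(2b^2)$, which needs at most $3\cdot8^kb^2$ points. The total failure probability, for both values of $j$, is at most $6\cdot8^kb^8\theta^{2k}\le2^{19-k}$. □

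**Lemma 3.3.** *With probability at least $1-\eta/4$, $\ \|v_\mu\|^2_{\bar T+\mu}\lesssim h_0(\mu)/\mu$ for all $\mu>0$.*

*Proof.* Let $k_1=\max\{k_0,\lceil24+\log_2(1/\eta)\rceil\}$, so that $k_1\lesssim t$. Let $k_2=k_1+\lceil\log_2\ell\rceil$. We work on the event that

- the bound of Lemma 3.1 holds;
- (7) holds for every $k\ge k_1$;
- $\|W_{k_2}\|\le1/2$.

Each condition fails with probability at most $\eta/12$. For the third, sum Proposition 3.1(a), with $a=k=k_2$, over an orthonormal basis of $\mathcal K$. Markov's inequality then bounds the failure probability by $2\ell(4\theta^3)^{2k_2}\le\eta/12$.

*Empirical norm.* Put $\Psi=(\frac12(1+\epsilon_iJ)\Phi_i)_i$. Then $\Psi^*\Psi=T_\epsilon$ and $\xi_\mu=\Psi^*z_\mu-\mu\bar f_\mu$. By (6), $\|(T_\epsilon+\mu)^{-1/2}\xi_\mu\|\le\|z_\mu\|+\sqrt\mu\,\|\bar f_\mu\|\le2$. Since $M_k\ge T_\epsilon+\mu$, both $w=v_\mu$ and $w=v_\mu^{(k)}$ satisfy

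$$\|w\|^2_{T_\epsilon+\mu}\le\langle\xi_\mu,(T_\epsilon+\mu)^{-1}\xi_\mu\rangle\le\min\{4,\Xi^2/\mu\}\lesssim\min\{1,t/\mu\}.\tag{8}$$

This bounds $\mu\|v_\mu\|^2$ as required. It remains to bound $\|v_\mu\|_{\bar T}^2$, which we do in two ways.

*First bound.* For $w\in\mathcal K$ and $u=V_k^{1/2}w$,

$$\|w\|_{\bar T}^2-2\|w\|_{T_\epsilon}^2=-\langle u,W_ku\rangle,\qquad\|u\|^2=\|w\|_{\bar T}^2+L_k\|w\|^2 .\tag{9}$$

Taking $k=k_2$ and using (8), we obtain

$$\|v_\mu\|^2_{\bar T}\le4\|v_\mu\|^2_{T_\epsilon}+L_{k_2}\|v_\mu\|^2\lesssim(t+\log\ell)/\mu.\tag{10}$$

*Second bound.* Since $|x|\le\frac12+(2x)^{2k}$ on $[-1,1]$, (9) gives, for every $k$ and $w$,

$$\|w\|_{\bar T}^2\le4\|w\|_{T_\epsilon}^2+L_k\|w\|^2+2\cdot4^k\|W_k^kV_k^{1/2}w\|^2 .\tag{11}$$

Fix $\mu$, and put $m=\max\{k_1,\lceil|\log_2\mu|\rceil\}$ and $a_k=\|v_\mu^{(k)}\|_{\bar T}$. Then (7) applies to $\mu$ for every $k\ge m$, and $4^{-m}\le1/\mu$. By (7), (8) and (11),

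$$a_m^2\lesssim\frac{t+m\min\{1,t/\mu\}}{\mu}\lesssim\frac{t+\log_+(1/\mu)}{\mu}.$$

The last step uses $m\lesssim t+|\log\mu|$ and, for $\mu\ge1$, $(\log\mu)/\mu\le1$.

We now remove the added regularization. For $k\ge m$ let $w=v_\mu^{(k+1)}-v_\mu^{(k)}$ and $\gamma=4^{-k-1}$. Then $M_{k+1}w=3\gamma\bar Tv_\mu^{(k)}$ and $M_{k+1}\ge\gamma\bar T$, so

$$\|w\|^2_{T_\epsilon+\mu}\le\|w\|^2_{M_{k+1}}\le9\gamma a_k^2\le3\cdot4^{-k}a_k^2 .$$

Apply (11) and (7) to $w$, noting that $\max\{4,L_k/\mu\}\le2^kL_k$. We get $\|w\|^2_{\bar T}\le3L_k2^{-k}a_k^2+8\cdot4^{-k}$, and hence

$$a_{k+1}\le\big(1+\sqrt{3L_k2^{-k}}\big)a_k+3\cdot2^{-k}.$$

The product $\prod_{k\ge k_0}(1+\sqrt{3L_k2^{-k}})$ is a finite universal constant. Letting $k\to\infty$ gives

$$\|v_\mu\|^2_{\bar T}\lesssim a_m^2+4^{-m}\lesssim\big(t+\log_+(1/\mu)\big)/\mu .$$

Together with (10), this proves the lemma. □

*Proof of Theorem 3.1.* By (3), inequality (4) implies (5). Put $g=f_D^\lambda-f^\lambda$ and $N_\lambda=\|g\|_\nu^2+\lambda\|g\|^2$.

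Comparison with $f=0$ gives $I[f^\lambda]+\lambda\|f^\lambda\|^2\le\delta_D^2$, and the normal equation reads $\lambda f^\lambda=\int(y-f^\lambda(x))K_x\,d\rho$. These facts and their empirical versions give

$$\|g\|\le2\delta_D\min\{\lambda^{-1/2},\lambda^{-1}\}.\tag{12}$$

Thus $N_\lambda\le(1+\lambda)\|g\|^2\le8\delta_D^2/\lambda$ always, which covers the case $h=\ell$. It remains to show that, for a suitable $C$, the event

$$\mathcal E=\{D: N_\lambda>C^2\delta_D^2h_0(\mu)/\mu\text{ for some }\lambda>0\}$$

has probability at most $\eta$.

Let $D'=((x_i',y_i'))_i$ be an independent copy of $D$, and use $D,D'$ as the $2\ell$ examples above. Swapping examples within pairs preserves $\bar T$, $\|\mathbf y\|$ and the law of $(D,D')$. Apply Lemma 3.3 to $\epsilon$ and to $-\epsilon$. We find that, with probability at least $1-\eta/2$,

$$\|f_D^\lambda-f_{D'}^\lambda\|^2_{\bar T+\mu}\le C_1\|\mathbf y\|^2h_0(\mu)/\mu\qquad\text{for all }\lambda>0,\tag{13}$$

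where $C_1$ is universal.

Fix $D\in\mathcal E$. By continuity some rational $\lambda$ witnesses this; take the first one in a fixed enumeration. Let $T'=\sum_i\langle\cdot,K_{x_i'}\rangle K_{x_i'}$. Conditionally on $D$, each of the following fails with probability at most $1/6$:

(i) $\sum_iy_i'^2\le6\ell\delta_D^2$;

(ii) $\|\xi'\|^2\le6\ell\delta_D^2$, where $\xi'=\sum_i(y_i'-f^\lambda(x_i'))K_{x_i'}-\mu f^\lambda$;

(iii) $\ell\|g\|_\nu^2\le2\|g\|_{T'}^2+24\|g\|^2$.

Statements (i) and (ii) follow from Markov's inequality, because $\xi'$ is a centered sum with $\mathbb E\|\xi'\|^2\le\ell I[f^\lambda]$. For (iii), $\|g\|_{T'}^2$ has mean $\ell\|g\|_\nu^2$ and variance at most $\ell\|g\|_\nu^2\|g\|^2$. If the mean is at most $24\|g\|^2$ there is nothing to prove. Otherwise Chebyshev's inequality applies.

Suppose that (i)–(iii) hold. Since $f_{D'}^\lambda-f^\lambda=(T'+\mu)^{-1}\xi'$, (ii) gives $\|f_{D'}^\lambda-f^\lambda\|^2_{T'+\mu}\le6\ell\delta_D^2/\mu$. By (iii), (12) and $T'\le\bar T$,

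$$\ell N_\lambda\le2\|g\|^2_{T'+\mu}+\frac{96\,\ell\delta_D^2}\mu\le4\|f_D^\lambda-f_{D'}^\lambda\|^2_{\bar T+\mu}+\frac{120\,\ell\delta_D^2}\mu .$$

Also $\|\mathbf y\|^2\le7\ell\delta_D^2$ by (i), and $h_0>1/2$. With $C^2=28C_1+240$, the choice of $\lambda$ therefore forces (13) to fail. Hence $\frac12\operatorname{Prob}(\mathcal E)\le\eta/2$. □

For the lower bound we adapt two known devices: a rare input of large norm, as in Shamir [17], and the coupon collector problem, applied to constrained least squares in [21, Proposition 2.3]. To make a missing coupon harm the *penalized* estimator, we impose a linear relation among the inputs.

*Proof of Theorem 3.2.* By scaling, take $\kappa=\delta=1$. Put

$$t_0=\min\{\ell,\log(1/\eta)\}\ge2,\qquad R=\min\{\ell,1/(\lambda\ell)\},\qquad\Gamma=\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda].$$

We have $h\le2t_0+\log_+R$. It therefore suffices to give an example with $\Gamma\gtrsim\sqrt{t_0/(\ell\lambda(1+\lambda))}$ and, when $R\ge400^2$, an example with $\Gamma\gtrsim\sqrt{(\log R)/(\lambda\ell)}$, each with probability greater than $\eta$. Since $\mathcal R[f^\lambda]\le\|Pf_0\|_\nu\le1$,

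$$\|f_D^\lambda\|_\nu\ge4\quad\Longrightarrow\quad\Gamma\ge\|f_D^\lambda\|_\nu-2\ge\tfrac12\|f_D^\lambda\|_\nu.\tag{14}$$

*The confidence term for $\lambda\le t_0/(256\ell)$.* Let $(x,y)=(1,0)$ with probability $p=t_0/(4\ell)$, and $(x,y)=(\sqrt\lambda,1)$ otherwise. The first example is absent from $D$ with probability $(1-p)^\ell\ge e^{-t_0/2}>\eta$. In that case $f_D^\lambda(x)=x/(2\sqrt\lambda)$, so $\|f_D^\lambda\|_\nu\ge\frac12\sqrt{p/\lambda}\ge4$. Now use (14).

*The confidence term for $\lambda>t_0/(256\ell)$.* Let $q=\lceil\ell\min\{\lambda,\frac12\}\rceil/\ell$. Then $t_0/(256\ell)\le q\le2/3$ and $q\asymp\lambda/(1+\lambda)$. Put

$$p=q-\tfrac1{32}\sqrt{qt_0/\ell}\ \ge q/2 .$$

Let $(x,y)=(1,0)$ with probability $p$, and $(x,y)=(\sqrt q,1)$ otherwise. Let $\hat p$ be the frequency of the first example in $D$.

If $p$ were replaced by $q$, the event $\{\hat p\ge q\}$ would have probability at least $1/2$, since an integer mean of a binomial law is a median [9]. The Cauchy–Schwarz inequality for the likelihood ratio thus gives

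$$\operatorname{Prob}\{\hat p\ge q\}\ge\frac14\Big(1+\frac{(q-p)^2}{p(1-p)}\Big)^{-\ell}\ge\frac14e^{-t_0/100}>\eta .$$

The slopes of $f^\lambda$ and $f_D^\lambda$ are $w(p)$ and $w(\hat p)$, where

$$w(a)=\frac{\sqrt q\,(1-a)}{q(1-a)+a+\lambda},\qquad w'(a)=-\frac{\sqrt q\,(1+\lambda)}{(q(1-a)+a+\lambda)^2}.$$

The slope of $Pf_0$ is at least $w(p)$. Hence, on $\{\hat p\ge q\}$,

$$\Gamma\ge\sqrt p\,\big(w(p)-w(q)\big)\ge\frac{\sqrt{pq}\,(1+\lambda)(q-p)}{(2q+\lambda)^2}\gtrsim\sqrt{\frac{t_0}{\ell\lambda(1+\lambda)}} .$$

*The logarithmic term.* Let $d=\lfloor\sqrt R\rfloor\ge400$, so that $\ell\ge d^2$ and $\lambda\ell\le d^{-2}$. In $\mathbb R^{d+1}$, with orthonormal basis $e_0,\dots,e_d$, take

$$a_0=\sqrt\lambda\,e_0,\qquad a_i=e_i+\frac{e_0-e_1-\dots-e_d}{d}\quad(1\le i\le d).$$

These vectors have norm at most $1$, and $\sum_{i=1}^da_i=a_0/\sqrt\lambda$. Let $p=1-(2d)^{-1/\ell}$, which lies between $\log(2d)/(2\ell)$ and $\log(2d)/\ell$. Give mass $p$ to each $(a_i,0)$ with $i\ge1$, and the remaining mass to $(a_0,1)$.

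Exactly one of $a_1,\dots,a_d$ is absent from $D$ with probability at least

$$d(1-p)^\ell-d(d-1)(1-2p)^\ell\ge\tfrac12-\tfrac14 .$$

By Markov's inequality, the frequency $q_0$ of $a_0$ is below $1/2$ with probability at most $2dp<1/20$. So, with probability greater than $1/5$, we have $q_0\ge1/2$ and exactly one input, say $a_1$, is absent.

On this event, the function $\langle e_0+e_1,\cdot\rangle/(5\sqrt\lambda)$ vanishes at $a_2,\dots,a_d$. Its regularized empirical risk is $\frac{16}{25}q_0+\frac2{25}\le\frac45q_0$. The minimizer $f=f_D^\lambda$ therefore satisfies $(1-f(a_0))^2\le4/5$ and $\sum_{i\ge2}f(a_i)^2\le\ell$. By linearity,

$$f(a_1)=\frac{f(a_0)}{\sqrt\lambda}-\sum_{i\ge2}f(a_i)\ge\frac1{10\sqrt\lambda}-\sqrt{d\ell}\ge\frac1{20\sqrt\lambda}.$$

Thus $\|f\|_\nu^2\ge\log(2d)/(800\lambda\ell)\ge16$, and (14) completes the proof. □

## 4. Choice of the Parameter

Theorem 3.1 answers the difficulty raised in [5, Section 2.3], because one may substitute any function of the data for $\lambda$.

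**Corollary 4.1.** *With probability at least $1-\eta$, every selection rule $\hat\lambda=\hat\lambda(D)>0$ satisfies*

$$|\mathcal R[f_D^{\hat\lambda}]-\mathcal R[f^{\hat\lambda}]|\le C\delta_D\,S_*(\hat\lambda,\ell,\eta).$$

The rule need not be stable, restricted to a grid, or computed on held-out data. By Theorem 3.2, constant rules admit no better worst-case order.

For comparison with [5], assume $|y|\le\delta$ and $\mathcal R[f^\lambda]\le C_r\lambda^r$ for some $r\in(0,1]$, as in [5, Theorem A.1]. Put

$$\lambda_0=\max\Big\{\frac{\kappa^2}{\ell},\ \Big(\frac{\delta^2\kappa^2\log(2/\eta)}{C_r^2\,\ell}\Big)^{1/(2r+1)}\Big\}.$$

For $\lambda\ge\lambda_0$ we have $\delta S_*\le\delta\kappa\sqrt{\log(2/\eta)/(\lambda\ell)}\le C_r\lambda^r$. Hence, with probability at least $1-\eta$,

$$\mathcal R[f_D^\lambda]\le(1+C)\,C_r\lambda^r\qquad\text{for all }\lambda\ge\lambda_0 .$$

At $\lambda_0$ the rate is $\ell^{-r/(2r+1)}$, whereas (1) gives $\ell^{-r/(2r+3)}$. The improved exponent is known; see [11] and the references there.

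### 4.1. *Consistency of Data-Dependent Rules*

**Theorem 4.1.** *Fix a bounded kernel and a distribution with $\int y^2d\rho<\infty$. Let $D_\ell$ consist of the first $\ell$ terms of an independent sequence of examples, and let $\hat\lambda_\ell>0$ be any measurable function of $D_\ell$.*

(1) *If $\hat\lambda_\ell\to0$ and $\ell\hat\lambda_\ell\to\infty$ in probability, then $\mathcal R[f_{D_\ell}^{\hat\lambda_\ell}]\to0$ in probability.*

(2) *If $\hat\lambda_\ell\to0$ and $\ell\hat\lambda_\ell/\log\ell\to\infty$ almost surely, then $\mathcal R[f_{D_\ell}^{\hat\lambda_\ell}]\to0$ almost surely.*

*Proof.* The approximation error tends to zero with $\lambda$, and $\delta_{D_\ell}^2\to\int y^2d\rho$ almost surely. Moreover $S_*\le\kappa\sqrt{\log(2/\eta)/(\lambda\ell)}$ whenever $\lambda\ell\ge\kappa^2$. For the first part, apply Corollary 4.1 with an arbitrary fixed $\eta$. For the second, take $\eta=\ell^{-2}$ and use the Borel–Cantelli lemma. □

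## 5. Conclusions

For $\ell\ge2$ and $\eta\le1/10$, the function $\delta S_*$ is, up to universal constants, both the smallest pointwise bound and a path bound for the sample error. Its dependence on the confidence level is sub-Gaussian. An additional logarithm is needed only below $\lambda=\kappa^2/\ell$, where it enters additively and saturates at $\log\ell$. We have not obtained constants of practical size, nor an equally sharp path bound in terms of the effective dimension.

## Appendix A. Bounding a Random Operator on Stable Vectors

We prove Proposition 3.1. Call an index $j$ bad if some $W^aA_j^*$ is unusually large. We show that badness is almost determined by a limited set of signs. It follows that a stable vector puts little weight on bad indices, and an integration by parts finishes the proof.

Two ideas are borrowed. The telescoping and resampling steps are modelled on the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [1]. Separating influential coordinates by hypercontractivity comes from the theory of juntas; see [6] and [15].

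Put $\omega=\theta^k$ and $\tau=\omega^{60}$. Let $\epsilon^i$ be $\epsilon$ with its $i$th sign reversed, and $\partial_iF(\epsilon)=F(\epsilon)-F(\epsilon^i)$. We use three standard facts, in which $F$ takes values in a Euclidean space.

**(H)** *Hypercontractivity* [15, Chapter 9]. If $F$ is a polynomial of degree at most $a$ and $p\ge2$, then $\|F\|_{L^p}\le p^{a/2}\|F\|_{L^2}$. The vector case follows from the scalar case by Minkowski's inequality.

**(T)** *Talagrand's convex distance inequality* [19]. Let $\mathcal G,\mathcal B$ be subsets of a discrete cube and $d>0$. Suppose that each $\epsilon\in\mathcal G$ admits weights $\alpha_i\ge0$ with $\sum_i\alpha_i^2\le1$ and $\sum_{i\in\Delta(\epsilon,\epsilon')}\alpha_i\ge d$ for all $\epsilon'\in\mathcal B$. Then $\operatorname{Prob}(\mathcal G)\operatorname{Prob}(\mathcal B)\le e^{-d^2/4}$.

**(L)** If $R>0$ and $\operatorname{Prob}(\mathcal A)\le e^{-R}$, then

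$$\mathbb E\|F\|^2\mathbf 1_{\mathcal A}\le R^{-1}\Big(\mathbb E\|F\|^2+\sum_i\mathbb E\|\partial_iF\|^2\Big).$$

To see this, take $f=\|F\|$ and $g=R\mathbf 1_{\mathcal A}$ in the entropy inequality $\mathbb Ef^2g\le\operatorname{Ent}(f^2)+\mathbb Ef^2\log\mathbb Ee^g$. Then apply the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le\frac12\sum_i\mathbb E(\partial_if)^2$; see [3, Chapters 4 and 5].

The hypothesis $\sum_iA_i^*A_i\le1$ implies $\|\sum_iA_i^*g_i\|^2\le\sum_i\|g_i\|^2$ for all $g_i\in\mathbb R^2$. In particular $\|W\|\le1$. Writing $W=W(\epsilon)$ and $W'=W(\epsilon')$, we also have

$$\|(W'-W)g\|^2\le4\sum_{i\in\Delta(\epsilon,\epsilon')}\|A_ig\|^2,\qquad W'^m-W^m=\sum_{a=0}^{m-1}W'^a(W'-W)W^{m-1-a}.\tag{15}$$

*Proof of Proposition 3.1(a).* The operators $B_i=A_i^*JA_i$ satisfy $\sum_iB_i^2\le s^2$. Let $F$ have degree at most $m$ and Walsh coefficients $\hat F(U)$. Then

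$$\widehat{WF}(U)=\sum_{i\in U}B_i\hat F(U\setminus\{i\})+\sum_{i\notin U}B_i\hat F(U\cup\{i\}).$$

By Cauchy–Schwarz, the squared norms of the first sums add up over $U$ to at most $(m+1)s^2\|F\|_{L^2}^2$. Since $\|\sum_iB_ig_i\|^2\le s^2\sum_i\|g_i\|^2$, those of the second sums add up to at most $ms^2\|F\|^2_{L^2}$. Thus $\|WF\|_{L^2}\le2s\sqrt{m+1}\,\|F\|_{L^2}$. Iterate, starting from $F=g$. □

Define the bad events

$$\mathcal B_j=\{\|W^aA_j^*\|_{\rm HS}>s\theta^a\text{ for some }1\le a\le k\}.$$

**Lemma A.1.** *There are deterministic sets $N_j\ni j$, with $|N_j|\le2/\tau$ and $i\in N_j\Leftrightarrow j\in N_i$, and events $\mathcal L_j$ depending only on $(\epsilon_i)_{i\in N_j}$, such that*

$$\operatorname{Prob}(\mathcal L_j)\le4\tau^3,\qquad\operatorname{Prob}(\mathcal B_j\setminus\mathcal L_j)\le\exp(-\omega^{-11}).$$

*Proof.* Put

$$q_{ij}=\sum_{a=0}^{k-1}\|A_iW^aA_j^*\|_{\rm HS}^2,\qquad N_j=\{j\}\cup\{i:\mathbb Eq_{ij}>\tau\},\qquad Q_j=\sum_{i\notin N_j}q_{ij}^2 .$$

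We have $q_{ij}=q_{ji}$ and $\sum_iq_{ij}\le ks^2\le1$, which gives the claims about $N_j$. Let $\mathcal G_j$ be the event that $Q_j\le\sqrt\tau$ and $\|W^aA_j^*\|_{\rm HS}\le s\theta^a/2$ for all $1\le a\le k$.

For such $a$, take $p=200k/a$. By (H) and part (a), the $L^p$ norm of $\|W^aA_j^*\|_{\rm HS}$ is at most

$$s(2s\sqrt{ap})^a=s(2\sqrt{200}\,\theta^3)^a\le s\theta^{2a}/2 .$$

Hence $\|W^aA_j^*\|_{\rm HS}>s\theta^a/2$ with probability at most $\theta^{ap}=\omega^{200}$.

Each $q_{ij}$ is the squared norm of a polynomial of degree less than $k$. By (H) with $p=32$,

$$\|Q_j\|_{L^8}\le\sum_{i\notin N_j}\|q_{ij}\|^2_{L^{16}}\le32^{2k}\sum_{i\notin N_j}(\mathbb Eq_{ij})^2\le\tau/\omega .$$

So $\operatorname{Prob}\{Q_j>\sqrt\tau\}\le\omega^{232}$. Altogether $\operatorname{Prob}(\mathcal G_j^c)\le k\omega^{200}+\omega^{232}\le2\tau^3$.

Let $\mathcal L_j$ be the event that the conditional probability of $\mathcal G_j$, given $(\epsilon_i)_{i\in N_j}$, is less than $1/2$. By Markov's inequality, $\operatorname{Prob}(\mathcal L_j)\le4\tau^3$.

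Now fix the signs in $N_j$ so that $\mathcal L_j$ does not occur. Let $\epsilon\in\mathcal G_j$ and $\epsilon'\in\mathcal B_j$ both have these signs. For some $a\le k$, (15) applied to each column gives

$$\frac{s\omega}2\le\|(W'^a-W^a)A_j^*\|_{\rm HS}\le2\Big(k\sum_{i\in\Delta(\epsilon,\epsilon')}q_{ij}(\epsilon)\Big)^{1/2}.$$

Therefore $\sum_{i\in\Delta(\epsilon,\epsilon')}q_{ij}(\epsilon)\ge\theta^6\omega^2/(16k^2)\ge\omega^9$. Apply (T) on the remaining coordinates, with $\alpha_i=q_{ij}(\epsilon)/\tau^{1/4}$ and $d=\omega^{-6}$. The conditional probability of $\mathcal B_j$ is at most $2\exp(-\omega^{-12}/4)\le\exp(-\omega^{-11})$. □

**Lemma A.2.** *Let $F_j$ be vector-valued functions and $b_i\ge0$ scalar functions on the cube. Assume that*

$$\|F_j(\epsilon')\|\le\sum_{i\in N_j}b_i(\epsilon)\qquad\text{whenever }\Delta(\epsilon,\epsilon')\subset N_j,$$

*and that each of $\sum_i\mathbb Eb_i^2$, $\sum_j\mathbb E\|F_j\|^2$ and $\sum_{i,j}\mathbb E\|\partial_iF_j\|^2$ is at most $\omega^{-2}$. Then*

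$$\sum_j\mathbb E\|F_j\|^2\mathbf 1_{\mathcal B_j}\le\omega^8 .$$

*Proof.* Redrawing the signs in $N_j$ produces a uniform point of the cube that is independent of $\mathcal L_j$. Evaluating the $b_i$ at that point gives

$$\sum_j\mathbb E\|F_j\|^2\mathbf 1_{\mathcal L_j}\le4\tau^3\sum_j\mathbb E\Big(\sum_{i\in N_j}b_i\Big)^2\le4\tau^3(2/\tau)^2\omega^{-2}=16\omega^{58}.$$

Here we used both the size bound and the symmetry of the sets $N_j$. By (L), the events $\mathcal B_j\setminus\mathcal L_j$ contribute at most $2\omega^9$ in total. Finally, $16\omega^{58}+2\omega^9\le\omega^8$. □

*Proof of Proposition 3.1(b).* Assume first that the stable function $u$ also satisfies

$$\sum_{i,j}\mathbb E\|\partial_i\partial_ju\|^2\le\omega^{-2}.\tag{16}$$

For $0\le m\le k$ put

$$u_m=W^mu,\qquad p_m=\|u_m\|_{L^2}\le1,\qquad d_m=\Big(\sum_j\mathbb E\|A_j\partial_ju_m\|^2\Big)^{1/2}.$$

We shall show that $p_m\le\theta^m$.

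Let $\beta_i=c_i+2\sum_{a=0}^k\|A_iu_a\|$. Then $\sum_i\mathbb E\beta_i^2\le(2k+3)^2\le\omega^{-2}/4$, and (15) gives

$$\|u_m(\epsilon')-u_m(\epsilon)\|\le\sum_{i\in\Delta(\epsilon,\epsilon')}\beta_i(\epsilon).\tag{17}$$

Lemma A.2 applies, with $b_i=2\beta_i$, to the family $F_j=\partial_ju$ and, for each $0\le a\le k$, to the family $F_j(\epsilon)=A_ju_a(\epsilon^j)$. Indeed, the pointwise hypothesis follows from (17), $j\in N_j$ and $\|A_ju_a\|\le\beta_j$. In both cases $\sum_j\mathbb E\|F_j\|^2\le1$. The last hypothesis is (16) for the first family. For the second it follows from

$$\sum_{i,j}\mathbb E\|A_j\partial_iu_a\|^2\le\sum_i\mathbb E\|\partial_iu_a\|^2\le\sum_i\mathbb E\beta_i^2 .$$

The telescoping identity in (15) also gives

$$\partial_ju_m=W^m\partial_ju+2\epsilon_j\sum_{a=0}^{m-1}W^aA_j^*JA_j\,u_{m-1-a}(\epsilon^j).$$

Apply $A_j$, and use $\|A_jW^a\|\le s\theta^a+s\mathbf 1_{\mathcal B_j}$ for $0\le a\le k$. Minkowski's inequality and Lemma A.2 yield

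$$d_m\le s(\theta^m+\omega^4)+2s^2\sum_{a=0}^{m-1}\big(\theta^ap_{m-1-a}+\omega^4\big).$$

Consequently, if $p_a\le\theta^a$ for all $a<m$, then

$$d_m\le2s\theta^m+4s^2k\,\theta^{m-1}\le(2\theta^3+4\theta^5)\theta^m\le\theta^{m+1}.\tag{18}$$

On the other hand, $\mathbb E\epsilon_jf=\frac12\mathbb E\epsilon_j\partial_jf$ for every scalar function $f$. By the product rule for $\partial_j$ and Cauchy–Schwarz, for $m<k$,

$$p_{m+1}^2=\sum_j\mathbb E\,\epsilon_j\langle A_ju_{m+1},JA_ju_m\rangle\le\tfrac12\big(d_{m+1}p_m+p_{m+1}d_m\big).$$

Suppose $p_a\le\theta^a$ for all $a\le m$. Then (18) applies to both $d_m$ and $d_{m+1}$. The ratio $x=p_{m+1}/\theta^{m+1}$ thus satisfies $x^2\le(1+x)/2$, so $x\le1$. By induction, $p_k\le\omega$.

It remains to remove (16). Let $\chi_i$ be independent signs with mean $1-\omega^2$, and put $\tilde u(\epsilon)=\mathbb E_\chi u(\epsilon\chi)$, the product being coordinatewise. By Jensen's inequality $\tilde u$ is stable, with functions $\mathbb E_\chi c_i(\epsilon\chi)$. Its Walsh coefficients are $(1-\omega^2)^{|U|}\hat u(U)$. Stability of $u$ gives $4\sum_U|U|\,\|\hat u(U)\|^2=\sum_i\mathbb E\|\partial_iu\|^2\le1$. Therefore

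$$\mathbb E\|u-\tilde u\|^2\le\omega^2\sum_U|U|\,\|\hat u(U)\|^2\le\omega^2/4$$

and

$$\sum_{i,j}\mathbb E\|\partial_i\partial_j\tilde u\|^2=16\sum_U|U|^2(1-\omega^2)^{2|U|}\|\hat u(U)\|^2\le\frac{2}{e\,\omega^2}.$$

So $\tilde u$ satisfies (16). Since $\|W\|\le1$, we conclude that $\|W^ku\|_{L^2}\le\omega+\omega/2\le2\theta^k$. □
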